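\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{P_s}{\to}}

\title[Coverage with few treated units: a short proof]{On the coverage of prediction intervals and of confidence intervals for realized effects with few treated units: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing

\begin{abstract}
We revisit the main result of Alvarez and Ferman (2025), by which one plug-in interval serves both as a prediction interval and as a confidence interval for the realized treatment effect. A short, elementary argument under exactly their hypotheses bounds both conditional coverage errors by the asymptotic mass that the error distribution places near two quantiles. This mass is zero in the usual cases, and their conclusions then follow. Their statement as printed does not require it to be zero, and we show by example that it is false in that generality. The repair is the weakest possible restriction on the error distributions: their conclusions hold for all admissible estimators if and only if the mass is zero.
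\end{abstract}

\maketitle

\section{Introduction}

When only a few units are treated, the shocks that hit them do not average out, and an interval for their average effect has to be built from an estimate of the distribution of those shocks \citep{CT,FP,AFW}. If effects are random, such an interval can be read in two ways. It is a prediction interval if its coverage is correct on average over the effects \citep[e.g.][]{CFT}. It is a confidence interval for the realized effect if its coverage is correct given the effects. Proposition~1 of \citet{AF} asserts that the usual plug-in interval asymptotically admits the first reading, and also the second if conditioning on the effects leaves the error distribution unchanged.

Their proof is the only one we know. It moves the sequence of models to a common probability space, invokes the almost-sure representation theorem, bounds the upper and lower limits of the estimated quantiles, and applies the conditional Fatou inequality once in each direction.

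This note gives a shorter argument. We ask how often the interval and its infeasible ``oracle'' version disagree about covering the target. This one unconditional probability bounds the conditional coverage error in both directions and under both readings. It is also easy to control, because with probability tending to one a disagreement requires the error to fall near one of two quantiles. No representation theorem, limit of quantiles, Fatou inequality or conditional form of consistency is needed.

First, we point out that the proposition cannot be proved exactly as printed. It lets the error distribution change along the asymptotic sequence and asks only that each member be continuous. Errors may then shrink faster than the counterfactual is estimated, and coverage may tend to zero.

Next, we prove under the printed hypotheses alone that the asymptotic coverage error is at most a number $\rho$ determined by the error distributions (Proposition~\ref{prop_main}). When $\rho=0$ this gives both conclusions of \citet{AF}. That is the case if the law of errors and covariates is fixed, if conditional densities are stochastically bounded, or if the model has a location parameter. The condition $\rho=0$ plays no part in shortening the proof, since it only makes the final bound vanish.

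Finally, we show that whenever $\rho>0$ the conclusions fail for some estimators that satisfy all the printed hypotheses (Proposition~\ref{prop_sharp}). The short proof therefore covers every sequence of error distributions for which the original statement is true.

The ingredients have a history. Trapping an estimated quantile between two nearby true quantiles is standard. It appears in Lemma~A.1 of \citet{RS}, and it is the step we share with \citet{AF}. \citet{Lei} obtain asymptotic conditional coverage by comparing a prediction band with an oracle band. They measure the distance between the bands, whereas we compare only the coverage events, so that the endpoints need not be close. The role of anti-concentration when laws drift is familiar from \citet{CCK}. \citet{ALS} prove conditional validity of jackknife intervals under stochastically bounded densities, and note that a continuous law can be arbitrarily close to a discontinuous one. \citet{Koj} bounds the conditional coverage error of bootstrap quantiles by Kolmogorov distances between conditional laws, which the local hypothesis used here does not control. We do not rely on any of these results.

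\section{Leading example}
\label{sec_example}

A Gaussian example displays both the argument and the missing condition.

\subsection{Setup}
There is one treated unit, with a constant effect $\alpha$ and untreated outcome $\mu+\epsilon$, where $\epsilon\sim N(0,\sigma_s^2)$ and $\sigma_s>0$ is known. There are $s$ controls, with iid $N(\mu,1)$ outcomes independent of $\epsilon$. The difference in means is $\hat\alpha=\alpha+\epsilon+R$, where $R\sim N(0,1/s)$ comes from estimating $\mu$. With $z=\Phi^{-1}(1-\gamma/2)$, the plug-in interval is $\I=[\hat\alpha-z\sigma_s,\hat\alpha+z\sigma_s]$.

\subsection{Comparison with the oracle interval}
The interval covers $\alpha$ when $|\epsilon+R|\le z\sigma_s$. An oracle who knew $\mu$ would cover when $|\epsilon|\le z\sigma_s$, which has probability exactly $1-\gamma$. The two disagree only if $\epsilon$ is within $|R|$ of $\pm z\sigma_s$. If $\sigma_s$ is fixed, the probability of this tends to zero, so coverage tends to $1-\gamma$. The general proof adds one step, to allow for estimated quantiles.

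\subsection{Why continuity is not enough}
Exact coverage in this example is
\begin{equation}
\label{eq_exact}
P_s[\alpha\in\I]=2\Phi\left(\frac{z}{\sqrt{1+1/(s\sigma_s^2)}}\right)-1 .
\end{equation}
For $\sigma_s=1/s$ this tends to zero, although $\mu$ is consistently estimated and the error distribution is known and continuous for every $s$. One may think of a treated group that is far larger than the control groups.

\section{General results}
\label{sec_general}

\subsection{Setting}
We work in the framework of \citet{AF}. The data have law $P_s$, with $s\to\infty$, and the number $N_1$ of treated units is fixed. These units have covariates $\X=(X_i)_{i=1}^{N_1}$ and observed outcomes
\[
Y_i=\alpha_i+M_i+\epsilon_i,\qquad i=1,\ldots,N_1 .
\]
Here $\alpha_i$ is a random treatment effect and $M_i$ is a proxy for the untreated outcome $M_i+\epsilon_i$. Estimators $\hat M_i$ of the proxies may use arbitrary auxiliary data. Writing bars for averages over treated units, the estimator of $\bar\alpha$ is
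\[
\hat\alpha=\frac1{N_1}\sum_{i=1}^{N_1}(Y_i-\hat M_i)=\bar\alpha+\bar\epsilon+R,
\qquad R=\frac1{N_1}\sum_{i=1}^{N_1}(M_i-\hat M_i).
\]

A model $\Psi_s(\cdot|\X;\delta)$ assigns a distribution function to each $\delta$ in a normed space $\Delta$. Given a true value $\delta_s$ and an estimator $\hat\delta_s$, put
\[
F=\Psi_s(\cdot|\X;\delta_s),\qquad \hat F=\Psi_s(\cdot|\X;\hat\delta_s),
\]
and let $q(v)=\inf\{e:F(e)\ge v\}$ and $\hat q(v)=\inf\{e:\hat F(e)\ge v\}$. We suppress the dependence of these objects on $s$ and $\X$. Fix $\gamma\in(0,1/2)$ and set $a=\gamma/2$ and $b=1-\gamma/2$. The plug-in interval is
\[
\I=[\hat\alpha-\hat q(b),\ \hat\alpha-\hat q(a)] .
\]

Throughout, $\G$ is either $\sigma(\X)$, for prediction intervals, or $\sigma(\X,\alpha_1,\ldots,\alpha_{N_1})$, for the realized effect. With these two choices, the following assumptions are the hypotheses of the two parts of Proposition~1 of \citet{AF}.

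\begin{assumption}
\label{ass_cons}
$\hat M_i-M_i\pto0$ for each $i$, and $\lVert\hat\delta_s-\delta_s\rVert\pto0$.
\end{assumption}

\begin{assumption}
\label{ass_model}
$F$ is continuous, and $P_s[\bar\epsilon\le e\,|\,\G]=F(e)$ for all $e\in\mathbb{R}$.
\end{assumption}

\begin{assumption}
\label{ass_lip}
There are $\kappa>0$, $\nu\in(0,a)$ and $Z_s=O_{P_s}(1)$ such that\footnote{Taking $\nu<a$ loses nothing, because $\mathcal{E}$ shrinks with $\nu$.}
\[
\sup_{e\in\mathcal{E}}|\Psi_s(e|\X;\delta)-F(e)|\le Z_s\lVert\delta-\delta_s\rVert
\quad\text{whenever }\lVert\delta-\delta_s\rVert<\kappa,
\]
where $\mathcal{E}=\bigcup_{u\in\{a,b\}}\big(q(u-\nu),\,q(u+\nu)+\nu\big)$.
\end{assumption}

Since $F$ is continuous, $F(q(v))=v$ for $v\in(0,1)$, and so $q$ is strictly increasing. Since functions of $\X$ act as constants given $\G$, any two such functions $x\le y$ satisfy
\begin{equation}
\label{eq_mass}
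P_s[x\le\bar\epsilon\le y\,|\,\G]=F(y)-F(x).
\end{equation}

\subsection{Coverage for both inferential targets}
For $t\in(0,\nu)$, place a window around each of the two quantiles:
\[
W_u(t)=[\,q(u-t)-t,\ q(u+t)+t\,],\quad u\in\{a,b\},\qquad W(t)=W_a(t)\cup W_b(t).
\]
The mass that stays in the windows as they shrink is
\[
\rho=\lim_{t\downarrow0}\,\limsup_{s\to\infty}P_s[\bar\epsilon\in W(t)] .
\]
The limit exists by monotonicity, and it depends only on the laws of $(\X,\bar\epsilon)$.

\begin{proposition}
\label{prop_main}
Under Assumptions \ref{ass_cons}--\ref{ass_lip}, for either choice of $\G$,
\[
\limsup_{s\to\infty}E_s\Big|P_s[\bar\alpha\in\I\,|\,\G]-(1-\gamma)\Big|\le\rho .
\]
In particular, if $\rho=0$, then $P_s[\bar\alpha\in\I\,|\,\G]\pto1-\gamma$.
\end{proposition}

\begin{proof}
Consider the coverage event and its oracle version,
\[
C=\{\bar\alpha\in\I\}=\{\hat q(a)-R\le\bar\epsilon\le\hat q(b)-R\},
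\qquad O=\{q(a)\le\bar\epsilon\le q(b)\}.
\]
Fix $t\in(0,\nu)$. Let $A$ be the event that $|R|\le t$ and that $|\hat F-F|<t$ at the four points $q(a\pm t)$, $q(b\pm t)$. These points lie in $\mathcal{E}$, so $P_s[A]\to1$ by Assumptions \ref{ass_cons} and \ref{ass_lip}.

On $A$, for $u\in\{a,b\}$,
\begin{equation}
\label{eq_trap}
\hat F(q(u-t))<u<\hat F(q(u+t)),\qquad\text{hence}\qquad q(u-t)\le\hat q(u)\le q(u+t).
\end{equation}
Thus $\hat q(u)-R$ and $q(u)$ both lie in the interval $W_u(t)$, and a point outside that interval is on the same side of both. It follows that $\one_C=\one_O$ on $A\cap\{\bar\epsilon\notin W(t)\}$. As $P_s[O|\G]=1-\gamma$ by \eqref{eq_mass},
\[
E_s\big|P_s[C|\G]-(1-\gamma)\big|
=E_s\big|E_s[\one_C-\one_O|\G]\big|
\le E_s|\one_C-\one_O|
\le P_s[A^c]+P_s[\bar\epsilon\in W(t)] .
\]
Let $s\to\infty$ and then $t\downarrow0$. The last claim follows by Markov's inequality.
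\end{proof}

The proof allows any dependence between the estimators and the errors, flat stretches in $F$, and jumps in $\hat F$, as the original statement does.

\subsection{When the bound vanishes}
\label{sec_vanish}
The rest of the note concerns the scope of Proposition~\ref{prop_main} and is not needed for its proof. We first list cases in which the original conclusions hold unchanged.

\begin{lemma}
\label{lemma_suff}
Under Assumptions \ref{ass_model} and \ref{ass_lip}, each of the following implies $\rho=0$.
\begin{enumerate}
\item[(i)] The law of $(\X,\bar\epsilon)$ does not depend on $s$.
\item[(ii)] $F$ has a density bounded by a random variable $B_s=O_{P_s}(1)$.
\item[(iii)] The model has a location parameter: for some $d\in\Delta$, we have $\Psi_s(e|\X;\delta_s+rd)=F(e+r)$ for all $s$ and all $e,r\in\mathbb{R}$.
\end{enumerate}
Moreover, with $\omega_s(r)=\sup_e\{F(e+r)-F(e)\}$, we always have
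\begin{equation}
\label{eq_modulus}
P_s[\bar\epsilon\in W(t)]\le4t+4E_s[\omega_s(t)] .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{proof_suff}.
\end{proof}

The next result shows that no weaker restriction on the error distributions can replace $\rho=0$.

\begin{proposition}
\label{prop_sharp}
Take any sequence of laws of $(X_i,\alpha_i,M_i,\epsilon_i)_{i=1}^{N_1}$ under which $\bar\epsilon$ has, given $\G$, a continuous distribution function $F$ that depends only on $s$ and $\X$. There are auxiliary data, a model and estimators satisfying Assumptions \ref{ass_cons}--\ref{ass_lip} such that
\[
\limsup_{s\to\infty}\big|P_s[\bar\alpha\in\I]-(1-\gamma)\big|\ge\rho/2 .
\]
Consequently, $P_s[\bar\alpha\in\I\,|\,\G]\pto1-\gamma$ for all choices satisfying these assumptions if and only if $\rho=0$.
\end{proposition}

\begin{proof}
See Appendix \ref{proof_sharp}.
\end{proof}

\begin{remark}
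A particular estimator may still work when $\rho>0$, if it converges fast enough. The margins $\pm t$ added to $q(u\pm t)$ in the windows serve only to absorb $R$. If $P_s[|R|>r_s]\to0$ for constants $r_s\ge0$, we may use margins $\pm r_s$ and require $|R|\le r_s$ in $A$. The right side of \eqref{eq_modulus} becomes $4t+4E_s[\omega_s(r_s)]$, so the same proof gives $P_s[\bar\alpha\in\I|\G]\pto1-\gamma$ whenever $E_s[\omega_s(r_s)]\to0$. This always applies to known proxies, with $r_s=0$. In Section~\ref{sec_example} it applies when $s\sigma_s^2\to\infty$, which by \eqref{eq_exact} is exactly when coverage tends to $1-\gamma$.
\end{remark}

\begin{example}
In the scale model of \citet{FP}, $\epsilon_i=h(X_i)\eta_i$ with $h>0$. Let the $\eta_i$ be iid with a fixed continuous distribution function $H$, and independent of $\G$. Conditioning on $\G$ and on $\eta_2,\ldots,\eta_{N_1}$ gives
\[
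\omega_s(t)\le\sup_e\big\{H\big(e+N_1t/h(X_1)\big)-H(e)\big\}.
\]
Since $H$ is uniformly continuous, \eqref{eq_modulus} yields $\rho=0$ as soon as $1/h(X_1)=O_{P_s}(1)$. The correction therefore does not affect this application, provided the scale of some treated unit does not collapse.
\end{example}

\appendix

\section{Counterexample to the statement as printed}

Proposition~1 of \citet{AF} claims that Assumptions \ref{ass_cons}--\ref{ass_lip} alone imply $P_s[\bar\alpha\in\I|\G]\pto1-\gamma$. In the example of Section~\ref{sec_example}, take $X_1=\sigma_s=1/s$ and $M_1=\mu$, and let $\hat M_1$ be the control mean. Take $\Delta=\mathbb{R}$, $\hat\delta_s=\delta_s=0$, and $\Psi_s(e|X_1;\delta)=\Phi(e/X_1)$ for every $\delta$.

Assumption \ref{ass_cons} holds because $\hat M_1-M_1\sim N(0,1/s)$. Both choices of $\G$ are trivial, and Assumption \ref{ass_model} holds for both. Assumption \ref{ass_lip} holds with $Z_s=0$. Yet \eqref{eq_exact} gives
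\[
P_s[\bar\alpha\in\I\,|\,\G]=2\Phi\big(z/\sqrt{1+s}\big)-1\to0 .
\]

The gap in the original proof is in the display where Fatou's inequality is applied. There the event $\{q(a+l)\le\hat\alpha-\bar\alpha\le q(b-l)\}$ is assigned conditional probability $1-\gamma-2l$ by continuity of $F$. That value is correct for $\bar\epsilon$, but $\hat\alpha-\bar\alpha$ equals $\bar\epsilon+R$.

\section{Proofs of results in Section \ref{sec_vanish}}

\subsection{Proof of Lemma \ref{lemma_suff}}
\label{proof_suff}
\begin{proof}
By \eqref{eq_mass} and $F(q(u\pm t))=u\pm t$,
\begin{equation}
\label{eq_window}
P_s[\bar\epsilon\in W_u(t)\,|\,\G]=F\big(q(u+t)+t\big)-F\big(q(u-t)-t\big)\le2t+2\omega_s(t).
\end{equation}
Summing over $u\in\{a,b\}$ and taking expectations gives \eqref{eq_modulus}.

(i) For either choice of $\G$, iterated expectations show that $F$ is the conditional distribution function of $\bar\epsilon$ given $\X$. Hence $E_s[\omega_s(t)]$ does not depend on $s$. A continuous distribution function is uniformly continuous, so this expectation tends to zero as $t\downarrow0$ by bounded convergence.

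(ii) Here $\omega_s(t)\le B_st$. Using \eqref{eq_window} on $\{B_s\le K\}$ and the bound $1$ elsewhere,
\[
P_s[\bar\epsilon\in W(t)]\le4t+4Kt+P_s[B_s>K] .
\]
Thus $\rho\le\limsup_sP_s[B_s>K]$, which tends to zero as $K\to\infty$.

(iii) For $t\lVert d\rVert<\kappa$, apply Assumption \ref{ass_lip} with $e=q(u\pm t)$ and $\delta=\delta_s\pm td$. This gives $|F(q(u\pm t)\pm t)-(u\pm t)|\le Z_s\lVert d\rVert t$. The middle term of \eqref{eq_window} is then at most $2t+2B_st$ with $B_s=Z_s\lVert d\rVert$, and we conclude as in (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop_sharp}}
\label{proof_sharp}
\begin{proof}
Fix any $\nu\in(0,a)$. By monotonicity, $\limsup_sP_s[\bar\epsilon\in W(t)]\ge\rho$ for every $t\in(0,\nu)$. A diagonal choice gives $t_s\in(0,\nu)$ with $t_s\to0$ such that the events $L=\{\bar\epsilon\in W(t_s)\}$ satisfy $\limsup_sP_s[L]\ge\rho$. Write $t=t_s$, and keep the notation $C$ and $O$ for the coverage and oracle events.

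Take $\Delta=\mathbb{R}$ and $\delta_s=0$. For $|\delta|<a$, let $g_\delta$ be the piecewise linear function through
\[
(0,0),\quad(a-\delta,a),\quad(b+\delta,b),\quad(1,1).
\]
It is strictly increasing because $0<a-\delta<1/2<b+\delta<1$. For other $\delta$, let $g_\delta$ be the identity. Set $\Psi_s(e|\X;\delta)=g_\delta(F(e))$. Since $|g_\delta(v)-v|\le|\delta|$ on $[0,1]$, Assumptions \ref{ass_model} and \ref{ass_lip} hold with $Z_s=1$. For $|\delta|<a$, the quantiles of this model at levels $a$ and $b$ are $q(a-\delta)$ and $q(b+\delta)$.

We give two choices of $(\hat\delta_s,R)$. In each, $\hat M_i=M_i-R$ is supplied as auxiliary data and $R=0$ outside $L$. Both have $|\hat\delta_s|=t$ and $|R|\le2t$, so Assumption \ref{ass_cons} holds.

In the first, $\hat\delta_s=t$, so that $[\hat q(a),\hat q(b)]=[q(a-t),q(b+t)]$. Every point of $W(t)$ is within $t$ of this interval. On $L$, let $\bar\epsilon+R$ be the point of the interval nearest to $\bar\epsilon$. Then $C\supseteq O\cup L$.

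In the second, $\hat\delta_s=-t$, so that $[\hat q(a),\hat q(b)]=[q(a+t),q(b-t)]$. Let $R=-2t$ if $\bar\epsilon\in W_a(t)$, which forces $\bar\epsilon+R<\hat q(a)$. Let $R=2t$ on the rest of $L$, which forces $\bar\epsilon+R>\hat q(b)$. Then $C\subseteq O\setminus L$.

The two coverage probabilities differ by at least $P_s[L]$. For one of the two choices, therefore, $\limsup_s|P_s[C]-(1-\gamma)|\ge\rho/2$. If $\rho>0$, the bounded variable $P_s[C|\G]$ cannot then converge in probability to $1-\gamma$, since its mean does not converge to that value. If $\rho=0$, Proposition~\ref{prop_main} applies.
\end{proof}

\end{document}
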